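\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Fusion Steps Versus Packet Size in Linear Distributed Filtering over Directed Graphs: A~Worst-Case Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many real numbers each sensor must broadcast per fusion step if all $N$ sensors of a known directed graph of diameter at most $D$ are to match the centralized Kalman filter with $l$ fusion steps per sample. For fixed state and measurement dimensions, standard schemes use packets of size $O(N)$ at $l=D$ and $O(1)$ at $l=2D$. We construct filters that reproduce the centralized estimate exactly with size $O(N^{1/2})$ for $l\ge 3D/2$ and $O((N\ln N)^{1/3})$ for $l\ge 7D/4$. We then prove worst-case converses for this staircase of exponents $1$, $1/2$, $1/3$, for large fixed $D$ and $N\to\infty$: with a smaller exponent, the performance gap stays bounded away from zero on some graph, even for a scalar system. The converses hold for all linear filters when $l/D$ lies in $[1,5/3)$ or $[7/4,11/6)$. On the remaining ranges $[5/3,7/4)$ and $[11/6,2)$, they hold for linear filters whose weights are nonnegative or whose noise amplification under packet loss is $N^{o(1)}$. For unrestricted linear filters on these two ranges, we prove the weaker exponents $1/3$ and $1/4$.
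\end{abstract}

\begin{IEEEkeywords}
Distributed Kalman filter, directed graph, fusion steps, communication complexity, performance gap.
\end{IEEEkeywords}

\section{Introduction}

A distributed filter replaces the fusion center of a sensor network by repeated exchanges between neighbors. Its accuracy is judged against the centralized Kalman filter. Its communication cost has two parts: the number $l$ of fusion steps between two samples, and the size $m$ of the packet that a sensor broadcasts in each step.

Most designs fix the packet format and then study the effect of $l$. Olfati-Saber~\cite{olfati} applied consensus iterations to local information vectors and estimates. Battistelli and Chisci~\cite{bc} and Battistelli et al.~\cite{bc2} obtained stable filters by averaging information pairs. Yan et al.~\cite{yan} decomposed the steady-state Kalman filter so that packets need be no longer than the state. In all these filters, $m$ is bounded independently of the number $N$ of sensors. Lyu et al.~\cite{lyu}, whose work is the starting point of this paper, made the opposite choice for directed graphs. Each sensor broadcasts an estimate of every measurement in the network, so that $m$ is of order $N$. The gains are chosen from local information, and the gap to the centralized filter decays exponentially in $l$. This raises the question of when such long packets are needed.

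Two cases are well understood on a known graph of diameter $D$. Relaying all measurements is exact after $D$ steps. Gathering a sum at one sensor and sending it back is exact after $2D$ steps with short packets~\cite{georg}. Both schemes are also standard for the all-reduce operation~\cite{zhao}, whose throughput was studied by Zhou and Sun~\cite{zhou}. Hendrickx et al.~\cite{hendrickx} gave the lower bound closest to ours: on a certain ten-node graph of diameter two, scalar linear iterations cannot average exactly in two steps. These results leave three difficulties:
\begin{enumerate}
\item A short packet mixes many measurements. When routes overlap, some measurements are counted more than once, and few steps remain to correct this.
\item A lower bound must cover all weights, all uses of memory and past data, and filters that are only approximately optimal.
\item Distances in a directed graph are asymmetric, so the clustering arguments for undirected graphs do not carry over.
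\end{enumerate}

This paper addresses the whole range $D\le l\le 2D$. Its contributions are the following:
\begin{enumerate}
\item For every known strongly connected graph, we design filters that equal the centralized filter with $m=O(nN^{1/2})$ at $l=\lfloor 3D/2\rfloor$ and $m=O(n(N\ln N)^{1/3})$ at $l=\lceil 7D/4\rceil$, where $n$ is the state dimension (\textbf{Theorem~\ref{thm:upper}}).
\item We prove worst-case lower bounds for all linear filters, with $D$ large and fixed and $N\to\infty$ (\textbf{Theorem~\ref{thm:all}}). Their exponents match the upper bounds for $l/D\in[1,5/3)\cup[7/4,11/6)$. In particular, packets essentially as long as those of~\cite{lyu} are necessary for a vanishing gap when $l/D<3/2$, and not beyond that ratio.
\item For linear filters with nonnegative weights, or with noise amplification $N^{o(1)}$ under packet loss, we determine the worst-case exponent for every ratio $l/D\ge1$. It takes the values $1$, $1/2$, $1/3$, and $0$, with jumps at $3/2$, $7/4$, and $2$ (\textbf{Theorem~\ref{thm:robust}} and \textbf{Corollary~\ref{cor}}).
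\end{enumerate}

Several tools come from other fields. The covers used in the designs originate in the diameter approximation algorithms of Aingworth et al.~\cite{acim} and Cairo et al.~\cite{cgr}. Abboud et al.~\cite{abboud} used them in both directions to obtain a $7/4$-approximation for directed graphs. Layered graphs of tuples with return edges appear in hardness proofs for the same problem~\cite{li,dw}. Multiplying by a matrix that is constant on the rectangles of a cover is Razborov's rank method~\cite{razborov}, developed for span programs by G\'al~\cite{gal} and by Pitassi and Robere~\cite{pr}. The new elements here are the fusion scheme, networks whose sizes match its cost, and mean-square bounds showing that several congested routes cannot compensate for one another.

Section~\ref{sec:pre} sets up the problem, Section~\ref{sec:filter} designs the filters, and Section~\ref{sec:perf} develops the lower bounds. Section~\ref{sec:ex} works through two examples, and Section~\ref{sec:con} states what remains open. The appendices contain the proofs.

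\textit{Notations}: We write $[p]=\{1,\ldots,p\}$. The all-ones matrix is $J$, the entrywise product is $\circ$, and $\Vert\cdot\Vert_2$ and $\Vert\cdot\Vert_F$ are the spectral and Frobenius norms. For real functions on a finite set, $\avg f$ is the uniform average, $\langle f,g\rangle=\avg(fg)$, and $\Vert f\Vert=\langle f,f\rangle^{1/2}$. The length of a shortest directed path from $i$ to $j$ is $\dist(i,j)$.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Some Useful Lemmas}

\begin{definition}
A set $X$ of nodes is an \emph{in-cover} of radius $L$ if every node has a path of length at most $L$ to $X$. It is an \emph{out-cover} of radius $L$ if every node is reached from $X$ by such a path.
\end{definition}

\begin{lemma}[cf.~\cite{acim}]\label{lem:cover}
Consider a directed graph with $N\ge2$ nodes and diameter at most $D$. Let $L\in\{0,\ldots,D\}$ and $g\ge1$. There is an out-cover of radius $D-L$ with at most $g$ nodes, or an in-cover of radius $L$ with at most $\lceil (N/g)\ln N\rceil$ nodes. The same holds with ``in'' and ``out'' exchanged.
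\end{lemma}

\begin{lemma}\label{lem:gadget}
Let $w\ge2$ be an integer and $p_0$ a power of two. Set
\begin{equation}\label{eq:par}
\begin{aligned}
p&=p_0^{w^2}, & q&=(w+w^w)\,p^{1/w},\\
\beta&=2^{1-w^2}, & \eta&=2^{w^2}p_0^{-1/2}.
\end{aligned}
\end{equation}
There are matrices $H,S\in\{-1,1\}^{p\times p}$ and rectangles $U_h\times V_h$, $h\in[q]$, with union $[p]\times[p]$, such that 1) $HH^\top=pI$, 2) $S$ is constant on each rectangle, and 3) $\Vert H\circ S-\beta J\Vert_2\le\eta p$.
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas. Item 3) implies that, for all $f,g:[p]\to[-1,1]$,
\begin{equation}\label{eq:mix}
\big|p^{-2}f^\top(H\circ S)g-\beta\avg f\avg g\big|\le\eta .
\end{equation}

\subsection{System Model}

As in~\cite{lyu}, the target and the sensors obey
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=Ax_k+\omega_k,\\
y_{i,k}&=C_ix_k+\nu_{i,k},\qquad i\in[N],
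\end{aligned}
\end{equation}
with $x_k\in\mathbb R^n$ and $y_{i,k}\in\mathbb R^{r_i}$. The initial state and all noise vectors are independent, zero-mean, and Gaussian. The covariances of $\omega_k$ and $\nu_{i,k}$ are $Q\ge0$ and $R_i>0$. A sensor may have $C_i=0$, in which case it only communicates and estimates. Let $C=[C_1^\top,\ldots,C_N^\top]^\top$ and $r=\sum_ir_i$. The system is \emph{scalar} if $n=r_i=1$ for all $i$, and we then choose signs so that $C_i\ge0$.

An edge $(j,i)$ means that sensor $i$ hears sensor $j$, and $\mathcal N_i$ is the set of such $j$.

\begin{assumption}\label{ass}
The communication graph is fixed, directed, and strongly connected. It has $N\ge2$ nodes, and its diameter is at most the integer $D$.
\end{assumption}

For $k\ge1$, the centralized Kalman filter is
\begin{equation}\label{eq:ckf}
\hat x_{c,k|k}=(A-K_kCA)\hat x_{c,k-1|k-1}+\sum_{j=1}^NK_{j,k}y_{j,k},
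\end{equation}
where $\hat x_{c,0|0}=0$, $K_k=[K_{1,k},\ldots,K_{N,k}]$, $K_{j,k}=P_{c,k|k}C_j^\top R_j^{-1}$, and $P_{c,k|k}$ is its error covariance.

\begin{definition}\label{def:filter}
In a \emph{linear $(l,m)$-filter}, sensor $i$ broadcasts one packet $z^{(t)}_{i,k}\in\mathbb R^m$ at each fusion step $t\in[l]$ and then outputs $\hat x_{i,k|k}=z^{(l+1)}_{i,k}\in\mathbb R^n$, where
\begin{equation}\label{eq:gen}
z^{(t)}_{i,k}=F^{(t)}_{i,k}y_{i,k}+\sum_{j\in\mathcal N_i}\sum_{s<t}F^{(t,s)}_{ij,k}z^{(s)}_{j,k}+\zeta^{(t)}_{i,k}.
\end{equation}
The matrices $F$ are arbitrary and deterministic, and $\zeta^{(t)}_{i,k}$ is any square-integrable function of the data held by sensor $i$ before time $k$. The second moment of $\hat x_{i,k|k}-x_k$ is denoted by $P_{i,k|k}$.
\end{definition}

Memory is unlimited, and the weights may be optimized for the whole graph and system. Some results involve the following measure of how much a filter relies on cancellation.

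\begin{definition}\label{def:kappa}
A \emph{loss pattern} is a set of pairs consisting of an edge $(j,i)$ and a step $s$. For each such pair, sensor $i$ uses zero in place of $z^{(s)}_{j,k}$ in (\ref{eq:gen}). Let $G_{ij}$ be the resulting coefficient of $y_{j,k}$ in $\hat x_{i,k|k}$. The \emph{noise amplification} of the filter is the least $\kappa\in[1,\infty]$ such that
\[
\textstyle\sum_j\tr(G_{ij}R_jG_{ij}^\top)\le\kappa\tr P_{c,k|k}
\]
for all $i$, all $k$, and all loss patterns. A filter for a scalar system is \emph{nonnegative} if all entries of all matrices $F$ are nonnegative.
\end{definition}

\begin{remark}
The filter of~\cite{lyu} has the form (\ref{eq:gen}) with $m\le2r$. The linear filters of~\cite{bc,bc2} have this form with $m=O(n)$, since their information matrices can be computed in advance. For scalar systems, the former is nonnegative under its local gain rule, and the latter are nonnegative under the usual consensus weights.
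\end{remark}

\subsection{Problem Statement}
\begin{enumerate}
\item Given $l\ge D$, construct a filter with small packets for which $\hat x_{i,k|k}=\hat x_{c,k|k}$ at every sensor.
\item Decide whether substantially smaller packets can achieve $P_{i,k|k}\le(1+\epsilon)P_{c,k|k}$, with $\epsilon$ small, on all graphs satisfying Assumption~\ref{ass}.
\end{enumerate}
The range $l<D$ is excluded because some measurements may then be unable to reach some sensors in time.

\section{Distributed Filter}\label{sec:filter}

This section builds a fusion scheme from two covers, and then selects the covers according to the available number of steps.

\subsection{Design of the Distributed Filter}\label{sec:design}

Every sensor runs the recursion (\ref{eq:ckf}). The task of the fusion steps is therefore to deliver $\Sigma=\sum_j\varphi_j$ to all sensors, where sensor $j$ holds $\varphi_j=K_{j,k}y_{j,k}$. A \emph{block} is an $n$-dimensional part of a packet. We use two operations, each running on a shortest-path tree with root $o$ and occupying one block.
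\begin{itemize}
\item In a $t$-step \emph{gather}, a sensor $i$ with $\dist(i,o)=e\in[t]$ sends, at step $t-e+1$, its own contribution plus the blocks of its children. The root obtains the sum of all contributions within distance $t$.
\item In a $t$-step \emph{spread}, a sensor $i$ with $\dist(o,i)=e<t$ sends the root's vector at step $e+1$. Each sensor reads this block from its parent only.
\end{itemize}

Let $\Delta=\lfloor D/2\rfloor$. Let $X$ be an in-cover and $Y$ an out-cover, both of radius $L\le\Delta$ and size at most $s$. Partition the sensors into in-trees of depth at most $L$ rooted in $X$, and also into out-trees of depth at most $L$ rooted in $Y$. For $i\in X$, let $\Phi_i$ be the sum of $\varphi_j$ over the in-tree of $i$.

The remaining offline choices are greedy. Start with $X_0=X$. While some sensor $o$ satisfies $\dist(i,o)\le\Delta$ for at least $\sqrt s$ members $i$ of $X_0$, remove these members from $X_0$ and call $o$ their \emph{collector}. Obtain $Y_0\subseteq Y$ and the \emph{distributors} in the same way, using $\dist(o,j)\le\Delta$. For each $(i,j)\in X_0\times Y_0$, choose a sensor $o_{ij}$ on a shortest path from $i$ to $j$ with $\dist(i,o_{ij})\le D-\Delta$ and $\dist(o_{ij},j)\le\Delta$. Put $\Sigma_0=\sum_{i\in X_0}\Phi_i$.

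The sums $\Phi_i$ are gathered along the in-trees in steps $1,\ldots,L$. Three streams run in parallel:
\begin{enumerate}
\item From step $L+1$, each collector gathers the sums $\Phi_i$ of its members in $\Delta$ steps, and spreads the total for $D$ steps.
\item From step $1$, each distributor gathers $\Sigma_0$ in $D$ steps, directly from the sensors whose in-trees are rooted in $X_0$. It then spreads $\Sigma_0$ for $\Delta+L$ steps.
\item From step $L+1$, each $i\in X_0$ spreads $\Phi_i$ for $D-\Delta$ steps. Each $j\in Y_0$ then runs a $\Delta$-step gather, to which sensor $o$ contributes $\sum_{i:\,o_{ij}=o}\Phi_i$. Finally, $j$ sends the result down its out-tree.
\end{enumerate}
Each sensor adds the totals of stream 1 to one copy of $\Sigma_0$. This copy comes from stream 3 if the root of the sensor's out-tree is in $Y_0$, and from the distributor of that root otherwise.

\begin{proposition}\label{prop:fusion}
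Under Assumption~\ref{ass}, the centralized estimate is reproduced at every sensor by a linear filter with $\kappa=1$ in each of the following cases.
\begin{enumerate}
\item There is an in-cover or an out-cover of radius $L$ and size at most $s$. Then $l=D+L$ and $m\le ns$.
\item There are both an in-cover and an out-cover of radius $L\le\Delta$ and size at most $s$. Then $l=D+\Delta+L$ and $m\le3n\sqrt s$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:fusion} proves Proposition~\ref{prop:fusion}.

\subsection{Parameter Design for $l$ and $m$}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, every system (\ref{eq:sys}) admits a linear $(l,m)$-filter with $\hat x_{i,k|k}=\hat x_{c,k|k}$ for all $i$ and $k$, and
\begin{equation}
m\le\begin{cases}
r, & l\ge D,\\
3nN^{1/2}, & l\ge\lfloor 3D/2\rfloor,\\
5n(N\ln N)^{1/3}, & l\ge\lceil 7D/4\rceil,\\
n, & l\ge2D.
\end{cases}
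\end{equation}
These filters have $\kappa=1$, and they are nonnegative for scalar systems.
\end{theorem}

The first and last cases are the two standard schemes. For undirected graphs, the cover hierarchy of~\cite{cgr} gives further savings near $2D$.

\begin{proposition}\label{prop:undirected}
Let Assumption~\ref{ass} hold with every edge bidirectional, and fix an integer $e\ge1$. If $l\ge2D-\lfloor D/2^e\rfloor$, the centralized estimate can be reproduced with $m=O(nN^{1/(e+1)}\ln N)$.
\end{proposition}

Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper} and Proposition~\ref{prop:undirected}.

\begin{remark}
The schedules depend only on the graph, and they work equally with the steady-state Kalman gain. The filters inherit the stability of the centralized filter. Unlike the gains of~\cite{lyu}, the schedules are computed offline from the whole graph.
\end{remark}

\section{Performance Analysis}\label{sec:perf}

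This section states the lower bounds, constructs the networks on which they hold, and reduces them to two inequalities for low-rank matrices.

\subsection{Lower Bounds on the Performance Gap}

\begin{theorem}\label{thm:all}
For every $\delta>0$ there is $c>0$, depending only on $\delta$, with the following property. Let $D\ge16$, and let $(\alpha,\gamma)$ be one of
\[
(3/2,\,1),\quad(5/3,\,1/2),\quad(11/6,\,1/3),\quad(2,\,1/4).
\]
For all $N\ge N_0(\delta,D)$, there are a graph satisfying Assumption~\ref{ass} and an observable scalar system such that every linear $(l,m)$-filter with
\[
l\le\alpha(D-15),\qquad m\le N^{\gamma-\delta}
\]
satisfies
\begin{equation}\label{eq:gap}
\max_iP_{i,k|k}\ge(1+c)P_{c,k|k}\quad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:robust}
Theorem~\ref{thm:all} also holds for $(\alpha,\gamma)=(7/4,\,1/2)$ and $(\alpha,\gamma)=(2,\,1/3)$, provided that the filter is nonnegative or satisfies $\kappa m\le N^{\gamma-\delta}$.
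\end{theorem}

To compare these bounds with Theorem~\ref{thm:upper}, fix $l$, $D$, and a class of linear filters. Call $\gamma\ge0$ \emph{achievable} if, for each $\epsilon>0$ and all large $N$, every scalar system on every graph satisfying Assumption~\ref{ass} has a filter in the class with $m\le N^\gamma$ and $P_{i,k|k}\le(1+\epsilon)P_{c,k|k}$ for all $i,k$. Let $\gamma^*$ be the infimum of the achievable exponents.

\begin{corollary}\label{cor}
Fix $\theta\ge1$, let $D$ be sufficiently large in terms of $\theta$, and let $l=\lceil\theta D\rceil$. For nonnegative filters, and for filters subject to any prescribed bound $\kappa\le N^{o(1)}$,
\begin{equation}\label{eq:stair}
\gamma^*=\begin{cases}
1, & 1\le\theta<3/2,\\
1/2, & 3/2\le\theta<7/4,\\
1/3, & 7/4\le\theta<2,\\
0, & \theta\ge2 .
\end{cases}
\end{equation}
For the class of all linear filters, (\ref{eq:stair}) holds whenever $\theta\notin[5/3,7/4)\cup[11/6,2)$. On these two intervals, $\gamma^*\in[1/3,1/2]$ and $\gamma^*\in[1/4,1/3]$, respectively.
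\end{corollary}

Appendix~\ref{app:main} derives these three results from the material of the next two subsections.

\begin{remark}
Directed graphs are strictly harder than undirected ones, even for unrestricted linear filters. For $\lceil31D/16\rceil\le l\le2D-30$, Proposition~\ref{prop:undirected} with $e=4$ gives the exponent $1/5$ on all undirected graphs, whereas Theorem~\ref{thm:all} requires at least $1/4$ on some directed graphs.
\end{remark}

\begin{remark}
The lower bounds concern the worst case. The graphs below have large degrees and many sensors with $C_i=0$. The constant $c$ is independent of $N$, $D$, and $k$, but it is small: the proof gives $c=2^{-O(1/\delta^2)}$. No claim is made about filters that tolerate a large constant loss.
\end{remark}

\subsection{Worst-Case Networks}\label{sec:net}

The aim is to force every short route through a relay that serves a rectangle of Lemma~\ref{lem:gadget}. The difficulty is that relays are sensors too. They must lie within distance $D$ of all other sensors, in both directions, and this creates further routes. The construction places a relay on each of those that is short enough to matter.

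Fix the objects of Lemma~\ref{lem:gadget}, and let $T=12\lfloor(D-4)/12\rfloor$. Then $T\ge12$ and $D-15\le T\le D-4$. Each of the six designs in Table~\ref{tab} specifies $d\le3$ and multiples of $1/12$,
\[
0<a_1\le\cdots\le a_d=\tau,\qquad0<b_1\le\cdots\le b_d=\tau,
\]
where $\tau\le1$. For $u,v\in[p]^d$ and $s\ge0$, define the truncations
\[
u[s]=(u_i)_{i:\,a_i>s},\qquad v[s]=(v_j)_{j:\,b_j>s}.
\]
Both are empty for $s\ge\tau$. The \emph{input levels} are $0,a_1,\ldots,a_d$, and the \emph{output levels} are $0,b_1,\ldots,b_d$. A pair $(a,b)$ of an input level and an output level is \emph{fast} if $a+b<\tau$. The table assigns to each fast pair a \emph{test} $(u_i,v_j)$ such that
\begin{equation}\label{eq:c1}
a<a_i,\qquad b<b_j,\qquad a_i+b_j\le1+a+b .
\end{equation}
The \emph{visible coordinates} of this test are those of $u[a_i]$ and $v[\max\{b_j,1-a_i\}]$. They do not include $u_i$ or $v_j$. The table also lists an integer $\sigma\ge d$ such that, for all $s\in[0,1]$,
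\begin{equation}\label{eq:c2}
|\{i:a_i>s\}|+|\{j:b_j>1-s\}|\le\sigma .
\end{equation}
Conditions (\ref{eq:c1}) and (\ref{eq:c2}) are checked directly from the entries.

\begin{table*}[t]
\caption{The six designs. Levels are given in twelfths. Designs 1--4 prove Theorem~\ref{thm:all}, and designs 5--6 prove Theorem~\ref{thm:robust}.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccccl}
\hline
Design & $\alpha=1+\tau$ & $\sigma=1/\gamma$ & $(a_i)$ & $(b_j)$ & Test & Visible & Fast pairs $(a,b)$ assigned to the test\\
\hline
1 & $3/2$ & 1 & $(6)$ & $(6)$ & $(\underline{u_1},v_1)$ & none & $(0,0)$\\
\hline
2 & $5/3$ & 2 & $(4,8)$ & $(4,8)$ & $(\underline{u_1},v_2)$ & $u_2$ & $(0,0),(0,4)$\\
 & & & & & $(u_2,\underline{v_1})$ & $v_2$ & $(4,0)$\\
\hline
3 & $11/6$ & 3 & $(2,6,10)$ & $(2,4,10)$ & $(\underline{u_1},v_1)$ & $u_2,u_3$ & $(0,0)$\\
 & & & & & $(u_3,\underline{v_2})$ & $v_3$ & $(0,2),(2,0),(2,2),(6,0),(6,2)$\\
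 & & & & & $(\underline{u_2},v_3)$ & $u_3$ & $(0,4),(2,4)$\\
\hline
4 & $2$ & 4 & $(6,6,12)$ & $(6,6,12)$ & $(\underline{u_2},v_3)$ & $u_3$ & $(0,6)$\\
 & & & & & $(u_3,\underline{v_2})$ & $v_3$ & $(6,0)$\\
 & & & & & $(\underline{u_1},v_1)$ & $u_3,v_3$ & $(0,0)$\\
\hline
5 & $7/4$ & 2 & $(3,9)$ & $(3,9)$ & $(u_1,v_2)$ & $u_2$ & $(0,0),(0,3)$\\
 & & & & & $(u_2,v_1)$ & $v_2$ & $(3,0)$\\
 & & & & & $(u_2,v_2)$ & none & $(3,3)$\\
\hline
6 & $2$ & 3 & $(6,12)$ & $(6,12)$ & $(u_1,v_1)$ & $u_2,v_2$ & $(0,0)$\\
 & & & & & $(u_1,v_2)$ & $u_2$ & $(0,6)$\\
 & & & & & $(u_2,v_1)$ & $v_2$ & $(6,0)$\\
\hline
\end{tabular}
\end{table*}

The graph consists of the following parts.
\begin{enumerate}
\item \emph{Ports.} For each input level $a$, there is one \emph{input port} for each tuple $u[a]$. For each output level $b$, there is one \emph{output port} for each tuple $v[b]$. Input and output ports are distinct nodes. Those of level $0$ are called \emph{sources} and \emph{sinks}, respectively.
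\item \emph{Lanes.} Each fast pair $(a,b)$ has $q$ lanes, indexed by $h\in[q]$. Every other pair has one lane. A lane has its own nodes, arranged in layers $t=0,\ldots,T$. The nodes of layer $t$ are the distinct pairs
\begin{equation}\label{eq:node}
\big(u[a+t/T],\;v[b+1-t/T]\big).
\end{equation}
For every $(u,v)$ and $t<T$, a forward edge joins its node in layer $t$ to its node in layer $t+1$.
\item \emph{Entry and exit edges.} The port $u[a]$ has an entry edge to the node $(u[a],\emptyset)$ of layer $0$. The node $(\emptyset,v[b])$ of layer $T$ has an exit edge to the port $v[b]$. In lane $h$ of a fast pair with test $(u_i,v_j)$, the entry edge is present only if $u_i\in U_h$, and the exit edge only if $v_j\in V_h$. By (\ref{eq:c1}), these conditions depend only on the ports.
\item \emph{Return edges.} Each lane node $(\bar u,\bar v)$ has an edge to the input port $\bar u$ and an edge from the output port $\bar v$. Each output port has an edge to each input port.
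\item \emph{Padding.} Any number of further nodes may be added, each with edges from all output ports and to all input ports.
\end{enumerate}

On this graph, take any real $A$ and $Q=1$. Each of the $M=p^d$ sources has $C_i=1$ and $R_i=M$. All other sensors have $C_i=0$ and $R_i=1$. Fix $k\ge1$ and write $P_c=P_{c,k|k}$. The predicted variance is at least $1$ and $\sum_iC_i^2/R_i=1$, so $P_c\ge1/2$. The centralized gain of each source is $P_c/M$.

For a given filter, let $(P_c/M)W(u,v)$ be the coefficient of the current measurement of source $u$ in the estimate of sink $v$. The centralized filter corresponds to $W\equiv1$.

\begin{proposition}\label{prop:net}
The following statements hold for every design.
\begin{enumerate}
\item The graph has diameter at most $D$. Without padding, it has at most $16qDp^\sigma$ nodes.
\item Every linear filter satisfies
\begin{equation}\label{eq:Wgap}
\max_iP_{i,k|k}\ge\big(1+\tfrac12\Vert1-W\Vert^2\big)P_c .
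\end{equation}
\item If $l\le(1+\tau)T$, then $W=\sum_\Lambda W_\Lambda$, where $\Lambda$ ranges over the at most $8q$ lanes of fast pairs. If $\Lambda$ has index $h$ and test $(u_i,v_j)$, then $W_\Lambda(u,v)=0$ unless $(u_i,v_j)\in U_h\times V_h$. For any fixed values of the visible coordinates, the matrix $W_\Lambda$, with rows $u$ and columns $v$, has rank at most $lm$.
\item In item 3), $\Vert W_\Lambda\Vert\le3^l\sqrt{2\kappa}$. For a nonnegative filter, $\Vert W_\Lambda\Vert\le\Vert W\Vert$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:net} proves Proposition~\ref{prop:net}.

\subsection{Gap Analysis}

It remains to show that the functions $W_\Lambda$ cannot add up to a function close to $1$. In designs 1--4, every coordinate belongs to exactly one test. Order the tests as in Table~\ref{tab}, and call the underlined coordinates \emph{marked}. The table has the following property.

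\smallskip
\noindent\textbf{(O)} Each visible coordinate of a test either is the unmarked coordinate of an earlier test, or belongs to a later test and lies on the same side ($u$ or $v$) as the marked coordinate of the present test.
\smallskip

This allows the tests to be eliminated one at a time, with no bound on the size of the weights.

\begin{lemma}\label{lem:elim}
Suppose that $d$ ordered tests partition the coordinates of $u,v\in[p]^d$ and satisfy (O). For the $e$-th test $(u_i,v_j)$, let $Z_e$ be a function such that $S(u_i,v_j)Z_e(u,v)$ has rank at most $\rho$ whenever the visible coordinates of that test are fixed. Then, for all $f,g:[p]^d\to[0,1]$,
\[
\Big\Vert f(u)g(v)-\sum_{e=1}^dZ_e\Big\Vert\ge\beta^d\avg f\avg g-d\Big(\eta+\sqrt{\rho/p}\Big).
\]
\end{lemma}

In designs 5 and 6, the tests share coordinates. This reduces the number of sensors, but the following bound then involves the size of each $W_\Lambda$.

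\begin{lemma}\label{lem:shared}
In designs 5 and 6, if $l\le(1+\tau)T$, then
\[
\Vert1-W\Vert\ge\beta^3-3\eta-\sqrt{lm/p}\,\sum_\Lambda\Vert W_\Lambda\Vert .
\]
\end{lemma}

Appendices~\ref{app:elim} and~\ref{app:shared} prove Lemmas~\ref{lem:elim} and~\ref{lem:shared}.

\section{Examples}\label{sec:ex}

Both examples are analytical.

Example 1: Take the tracking model of~\cite{lyu}, which has $n=4$ and $r_i=2$, on any strongly connected graph with $N=10^4$ and diameter at most $20$. By Theorem~\ref{thm:upper}, the centralized estimate is reproduced with at most $20000$ numbers per packet at $l=20$, $1200$ at $l=30$, $903$ at $l=35$, and $4$ at $l=40$.

Example 2: Design 1 shows the obstruction in its simplest form. Only the pair $(0,0)$ is fast, and the middle layer of each of its $q$ lanes is a single relay. Every source reaches every sink through at least one relay, but the rectangles served by the relays overlap. For $l\le3T/2$, Proposition~\ref{prop:net} shows that $S\circ W$ has rank at most $qlm$. An exact filter has $S\circ W=S$, and
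\[
(\beta-\eta)p^2\le\tr(H^\top S)\le p^{3/2}\sqrt{\operatorname{rank}S}.
\]
Once $\eta<\beta$, exactness therefore requires $m\ge(\beta-\eta)^2p/(ql)$. This exceeds $N^{1-\delta}$ on the unpadded graph when $w$, and then $p_0$, are large. On the other hand, the sum over all sources can be gathered at the empty input port in $T/2+2$ steps and spread to all sensors in $T+3$ more. Thus five additional fusion steps reduce the required packet size on this graph from $N^{1-\delta}$ to one.

\section{Conclusion}\label{sec:con}

This paper related the fusion step number to the packet size needed for centralized accuracy over directed graphs. For large fixed diameter, and for linear filters that are nonnegative or have subpolynomial noise amplification, the worst-case exponent was shown to be the staircase (\ref{eq:stair}). For unrestricted linear filters, the same exponents were established except when $l/D$ lies in $[5/3,7/4)$ or $[11/6,2)$. Whether large cancelling weights can lower the exponent on these two intervals is not settled here. Nonlinear filters with quantized packets are also left open.

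\appendices

\section{Proof of Lemmas~\ref{lem:cover} and~\ref{lem:gadget}}\label{app:lemmas}

We first record a sampling fact. Suppose that $N\ge2$ subsets of a set $X$ each have more than $g$ elements. Draw $\lceil(|X|/g)\ln N\rceil$ elements of $X$ independently and uniformly. Each subset is missed with probability less than $1/N$, so some outcome meets all of them.

Lemma~\ref{lem:cover}: Let $B_i=\{j:\dist(i,j)\le L\}$. Following shortest paths from $i$ shows that each $B_i$ is an out-cover of radius $D-L$. If some $B_i$ has at most $g$ nodes, we are done. Otherwise, the sampling fact gives a set of the stated size that meets every $B_i$, and this set is an in-cover of radius $L$. Reversing the edges gives the last claim.

Lemma~\ref{lem:gadget}: Let $H_0$ be the Sylvester--Hadamard matrix of order $p_0$. Identify $[p]$ with the $w\times w$ arrays over $[p_0]$. For two such arrays $u,v$, put $\xi_{ij}=H_0(u_{ij},v_{ij})$, and define
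\begin{align*}
H(u,v)&=\prod_{i,j}\xi_{ij},\\
S(u,v)&=(-1)^w\bigg[2\prod_{i=1}^w\Big(1-\prod_{j=1}^w\frac{1+\xi_{ij}}2\Big)-1\bigg].
\end{align*}
Since $H$ is a Kronecker power of $H_0$, item 1) holds.

Either some row of $\xi$ consists of $+1$ entries only, or every row contains an entry $-1$. The bracket equals $-1$ in the first case and $1$ in the second. Hence every $\xi$ matches one of $w+w^w$ patterns, each of which prescribes $w$ entries and determines $S$. Fix a pattern and the $w$ corresponding entries of $u$, for which there are $p_0^w=p^{1/w}$ choices. Matching the pattern is then a condition on $v$ alone. This gives $q$ rectangles, possibly empty, that cover $[p]\times[p]$ and satisfy item 2).

As a multilinear polynomial in $\xi$, the function $S$ has coefficient $\beta$ on the product of all $w^2$ variables. Each of its coefficients is an average of $\pm1$ values, and so has modulus at most one. Using $\xi_{ij}^2=1$, it follows that $H\circ S-\beta J$ is a combination of fewer than $2^{w^2}$ nonconstant monomials with coefficients of modulus at most one. Each monomial is a Kronecker product of copies of $H_0$ and $J$ with at least one factor $H_0$. Its spectral norm is at most $p\,p_0^{-1/2}$, and item 3) follows.

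\section{Proof of Proposition~\ref{prop:fusion}}\label{app:fusion}

Item 1): Given an in-cover, gather along disjoint in-trees for $L$ steps, and then spread each of the at most $s$ partial sums for $D$ steps. Given an out-cover, gather $\Sigma$ at each of its members in $D$ steps, and then send it down disjoint out-trees. In both cases, $s$ blocks suffice.

Item 2): Use the scheme of Section~\ref{sec:design}. The totals of stream 1 reach every sensor and add up to $\Sigma-\Sigma_0$. A sensor whose out-tree is rooted in $Y\setminus Y_0$ is within distance $\Delta+L$ from the distributor of that root, so stream 2 delivers $\Sigma_0$ to it. In stream 3, sensor $o_{ij}$ receives $\Phi_i$ and contributes it to the gather of $j$. Hence each $j\in Y_0$ obtains $\Sigma_0$. Streams 1 and 2 end at step $D+\Delta+L$, and stream 3 ends at step $D+2L\le D+\Delta+L$.

There are at most $\sqrt s$ collectors and at most $\sqrt s$ distributors, so streams 1 and 2 use at most $2\sqrt s$ blocks. In stream 3, a sensor $o$ transmits in the spread of $i\in X_0$ only if $\dist(i,o)\le D-\Delta-1\le\Delta$. It transmits in the gather of $j\in Y_0$ only if $\dist(o,j)\le\Delta$. By the stopping rule, each of these two consecutive phases uses fewer than $\sqrt s$ blocks at $o$. The in-tree and out-tree phases use one block, and occur before and after these two phases. Thus $3\sqrt s$ blocks suffice.

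In both items, each $\varphi_j$ enters each estimate along exactly one sequence of transmissions, with coefficient $I$. Under any loss pattern, $G_{ij}$ is therefore $K_{j,k}$ or $0$. The Joseph form of the covariance update gives $\sum_jK_{j,k}R_jK_{j,k}^\top\le P_{c,k|k}$, so $\kappa=1$.

\section{Proof of Theorem~\ref{thm:upper} and Proposition~\ref{prop:undirected}}\label{app:upper}

Theorem~\ref{thm:upper}: Surplus steps are left idle. For $l\ge D$, spread each $y_{j,k}$ in its own $r_j$ entries of the packet. The last paragraph of Appendix~\ref{app:fusion} applies to this scheme too. For $l\ge\lfloor3D/2\rfloor$, apply item 2) of Proposition~\ref{prop:fusion} with $X=Y=[N]$ and $L=0$. For $l\ge2D$, apply item 1) to a single sensor with $L=D$.

For $l\ge\lceil7D/4\rceil$, put $L=\lfloor D/4\rfloor$ and $g=(N\ln N)^{1/3}>1$. If there is an in-cover or an out-cover of radius $D-L$ and size at most $g$, item 1) uses $2D-L=\lceil7D/4\rceil$ steps and $m\le ng$. Otherwise, Lemma~\ref{lem:cover} gives both an in-cover and an out-cover of radius $L$ and size at most $\lceil g^2\rceil\le2g^2$. Item 2) then uses $D+\Delta+L\le7D/4$ steps and $m\le3\sqrt2\,ng\le5ng$.

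For a scalar system, all these schemes only add, copy, and multiply by $K_{j,k}\ge0$. They are therefore nonnegative.

Proposition~\ref{prop:undirected}: In-covers and out-covers now coincide. Put $\Delta'=\lfloor D/2^e\rfloor$, $L_i=(2^i-1)\Delta'$, and $g=N^{1/(e+1)}\ln N$. Starting from $X^{(0)}=[N]$, suppose that $X^{(i)}$ is a cover of radius $L_i$ with at most $2^iN^{1-i/(e+1)}$ nodes, where $i<e$.

Assume first that some node $o$ has at most $g$ members of $X^{(i)}$ within distance $L_{i+1}=2L_i+\Delta'$. For any node $j$, move from $o$ toward $j$ along a shortest path for $\min\{L_i+\Delta',\dist(o,j)\}$ edges. Take a member of $X^{(i)}$ within distance $L_i$ of the node reached. This member is within $L_{i+1}$ of $o$ and within $D-\Delta'$ of $j$. Hence the members near $o$ form a cover of radius $D-\Delta'$, and we stop.

Otherwise, the sampling fact gives a cover $X^{(i+1)}$ of radius $L_{i+1}$ with at most $2^{i+1}N^{1-(i+1)/(e+1)}$ nodes. If the process reaches $X^{(e)}$, this cover has radius $L_e\le D-\Delta'$ and at most $2^eN^{1/(e+1)}$ nodes. In either case, item 1) of Proposition~\ref{prop:fusion} completes the proof.

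\section{Proof of Proposition~\ref{prop:net}}\label{app:net}

Item 1): Every input port $u[a]$ reaches every output port $v[b]$ in $T+2$ steps through the nodes (\ref{eq:node}). For a fast pair, use a lane whose rectangle contains $(u_i,v_j)$. Every node is an input port or has an edge to one. Every node is an output port or has an edge from one. The diameter is thus at most $T+4\le D$.

By (\ref{eq:c2}), each layer has at most $p^\sigma$ nodes. There are at most $16q$ lanes and $8p^\sigma$ ports, and $16q(T+1)+8\le16qD$.

Item 2): Since $\hat x_{c,k|k}$ is the conditional mean given all measurements, $P_{v,k|k}-P_c=E\{(\hat x_{v,k|k}-\hat x_{c,k|k})^2\}$. The difference of the two estimates equals
\[
\frac{P_c}M\sum_u\big(W(u,v)-1\big)\nu_{u,k}
\]
plus a term independent of these noises, each of which has variance $M$. Hence $P_{v,k|k}-P_c\ge P_c^2\avg_u(W(u,v)-1)^2$. Averaging over the sinks and using $P_c\ge1/2$ gives (\ref{eq:Wgap}).

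Item 3): A \emph{timed walk} is a walk whose edges are labeled with strictly increasing steps in $[l]$. Expanding (\ref{eq:gen}) expresses $W(u,v)$ as a sum over the timed walks from $u$ to $v$. Each contributes $M/P_c$ times the product of the matrices $F$ along it.

Cut such a walk into pieces at its visits to ports. The only edges leaving input ports are entry edges, and the only edges entering output ports are exit edges. A piece from an input port to an output port therefore traverses a whole lane and has length $T+2$. Call it a \emph{crossing}. There is at least one crossing, and there cannot be two because $l\le2T$. Consequently, all earlier pieces join input ports, and all later pieces join output ports.

An earlier piece that starts at level $a$ consists of an entry edge, some number $t$ of forward edges, and a return edge. It ends at a truncation of its initial port, of level $a'\le a+t/T$. Its length is thus at least $(a'-a)T$. Likewise, a later piece that ends at level $b$ starts at a truncation of its final port, of some level $b'$, and has length at least $(b'-b)T$.

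If the crossing is in a lane of $(a,b)$, it follows that it runs from $u[a]$ to $v[b]$, and that the walk has length at least $(1+a+b)T+2$. Since $l\le(1+\tau)T$, the pair $(a,b)$ is fast. Let $W_\Lambda$ be the sum over the timed walks whose crossing is in $\Lambda$. Each design has at most eight fast pairs, which gives the decomposition. The entry and exit conditions give the support of $W_\Lambda$.

Forward edges truncate the first component of a node and extend the second. The crossing therefore visits exactly the nodes (\ref{eq:node}). In layer $t=(a_i-a)T$, it visits
\[
o=\big(u[a_i],\;v[1+a+b-a_i]\big).
\]
By (\ref{eq:c1}), $1+a+b-a_i\ge\max\{b_j,1-a_i\}$, so the visible coordinates determine $o$. Fix these coordinates, and split each timed walk at the packet $z^{(s)}_{o,k}$ that $o$ sends during the crossing. The first part leads from $u$ to this packet and visits no output port. The second part leads from this packet to $v$ and visits no input port. Conversely, any two such parts with the same $s$ form a timed walk whose crossing passes through $o$, and the splitting is unique. Summing over the two parts separately gives
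\[
W_\Lambda(u,v)=\sum_{s=1}^l\psi_s(v)^\top\phi_s(u),\qquad\phi_s(u),\psi_s(v)\in\mathbb R^m .
\]
The rank is therefore at most $lm$.

Item 4): For a nonnegative filter, every timed walk has a nonnegative contribution, so $0\le W_\Lambda\le W$.

For a general filter, let $\mathcal E_\Lambda$ consist of the entry edges of $\Lambda$ and the edges from $\Lambda$ to input ports. A piece before the crossing uses zero or two of these edges, and a piece after it uses none. The crossing uses one if it is in $\Lambda$, and none otherwise. Thus a timed walk contributes to $W_\Lambda$ exactly when it uses $\mathcal E_\Lambda$ an odd number of times.

For $I\subseteq[l]$, let $W^I$ be the function $W$ when the edges of $\mathcal E_\Lambda$ lose their packets at the steps in $I$. Definition~\ref{def:kappa} gives $P_c^2\avg_uW^I(u,v)^2\le\kappa P_c$ for each $v$, and hence $\Vert W^I\Vert\le\sqrt{2\kappa}$. A timed walk that uses $\mathcal E_\Lambda$ at the set of steps $I'$ contributes to $W^I$ exactly when $I\cap I'=\emptyset$. Moreover,
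\[
\sum_{I\subseteq[l]\setminus I'}2^{|I|}(-1)^{l-|I|}=(-1)^{|I'|}.
\]
It follows that
\[
W-2W_\Lambda=\sum_{I\subseteq[l]}2^{|I|}(-1)^{l-|I|}W^I .
\]
Since $W=W^\emptyset$, we obtain $2\Vert W_\Lambda\Vert\le(1+3^l)\sqrt{2\kappa}$, which proves the claim.

\section{Proof of Lemma~\ref{lem:elim}}\label{app:elim}

Put $\varepsilon=\eta+\sqrt{\rho/p}$ and use induction on $d$. For $d=0$, $f$ and $g$ are numbers and the claim is an equality.

Let $d\ge1$. The properties of $H$ and $S$ are preserved by transposition. After renaming, we may thus assume that the first test is $(u_1,v_1)$ and that $u_1$ is marked. Write $u=(u_1,u')$ and $v=(v_1,v')$, and let $H_{v_1}$ and $S_{v_1}$ denote columns of $H$ and $S$.

By (O), all visible coordinates of the first test are in $u'$. For each $u'$, the vectors $S_{v_1}\circ Z_1((\cdot,u'),v)$, $v\in[p]^d$, therefore span a subspace of $\mathbb R^p$ of dimension at most $\rho$. Let $\Pi_{u'}$ be the orthogonal projection onto it. This projection does not depend on $v$.

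Fix $v_1$ and define
\begin{gather*}
\xi_{u'}=(I-\Pi_{u'})\big(S_{v_1}\circ f(\cdot,u')\big),\\
f'(u')=\Vert\xi_{u'}\Vert,\qquad g'(v')=g(v_1,v').
\end{gather*}
Both $f'$ and $g'$ take values in $[0,1]$. Let $\mu_{u'}=S_{v_1}\circ\xi_{u'}/\Vert\xi_{u'}\Vert$, with $\mu_{u'}=0$ if $\xi_{u'}=0$. Consider the linear map
\[
Z\longmapsto Z'(u',v')=\big\langle\mu_{u'},\,Z((\cdot,u'),(v_1,v'))\big\rangle .
\]
It sends $Z_1$ to $0$, because $\xi_{u'}$ is orthogonal to the range of $\Pi_{u'}$. It sends $fg$ to $f'g'$, because $\langle\xi_{u'},S_{v_1}\circ f(\cdot,u')\rangle=\Vert\xi_{u'}\Vert^2$.

Now let $e>1$. By (O), $u_1$ is not visible to the $e$-th test. The sign factor of that test involves neither $u_1$ nor $v_1$. The map only combines rows with the same $u'$ and discards columns, so $Z'_e$ satisfies the same rank condition as $Z_e$. After $v_1$ is deleted from their visible coordinates, the remaining tests satisfy (O).

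Since $\Vert\mu_{u'}\Vert\le1$, the Cauchy--Schwarz inequality gives $\avg_{v_1}\Vert Z'\Vert\le\Vert Z\Vert$ for every $Z$. Applying the induction hypothesis for each $v_1$ yields
\begin{equation}\label{eq:ind}
\begin{aligned}
\Big\Vert fg-\sum_eZ_e\Big\Vert\ge{}&\beta^{d-1}\avg_{v_1}\big(\avg f'\avg g'\big)\\
&-(d-1)\varepsilon .
\end{aligned}
\end{equation}

The columns of $H$ form an orthonormal basis for $\langle\cdot,\cdot\rangle$. Therefore
\begin{align*}
f'(u')&\ge\langle H_{v_1},\xi_{u'}\rangle\\
&\ge\langle H_{v_1}\circ S_{v_1},f(\cdot,u')\rangle-\Vert\Pi_{u'}H_{v_1}\Vert,
\end{align*}
and $\avg_{v_1}\Vert\Pi_{u'}H_{v_1}\Vert^2=p^{-1}\tr\Pi_{u'}\le\rho/p$. Multiply the last display by $\avg g'$, which is a function of $v_1$ with values in $[0,1]$, and average over $v_1$ and $u'$. By (\ref{eq:mix}),
\[
\avg_{v_1}\big(\avg f'\avg g'\big)\ge\beta\avg f\avg g-\varepsilon .
\]
Substituting this into (\ref{eq:ind}) and using $\beta\le1$ completes the induction.

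\section{Proof of Lemma~\ref{lem:shared}}\label{app:shared}

Let $\Psi(u,v)$ be the product of $(H\circ S)(u_i,v_j)$ over the three tests. It takes values $\pm1$. No two tests have both coordinates in common. Hence, when the two coordinates outside a given test $(u_i,v_j)$ are fixed, the product of the other factors is a function of $u_i$ times a function of $v_j$. Replacing the three factors by $\beta$ one at a time, and applying (\ref{eq:mix}) each time, gives $\avg\Psi\ge\beta^3-3\eta$.

Let the lane $\Lambda$ have test $(u_i,v_j)$, and again fix the other two coordinates. These include the visible ones, so the resulting $p\times p$ slice of $W_\Lambda$ has rank at most $lm$. The matrix $S$ is constant on its support. The slice of $\Psi W_\Lambda$ therefore equals $H\circ Z$, where $Z$ is the slice of $W_\Lambda$ with the signs of some rows and columns changed. The singular values of $Z$ sum to at most $\sqrt{lm}\,\Vert Z\Vert_F$, so
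\[
|\avg(H\circ Z)|\le p^{-2}\Vert H\Vert_2\sqrt{lm}\,\Vert Z\Vert_F=\sqrt{lm/p}\,\Vert Z\Vert .
\]
Averaging over the fixed coordinates gives $|\langle\Psi,W_\Lambda\rangle|\le\sqrt{lm/p}\,\Vert W_\Lambda\Vert$. The lemma now follows from
\[
\Vert1-W\Vert\ge\langle\Psi,1-W\rangle=\avg\Psi-\sum_\Lambda\langle\Psi,W_\Lambda\rangle .
\]

\section{Proof of Theorems~\ref{thm:all} and~\ref{thm:robust} and Corollary~\ref{cor}}\label{app:main}

Decreasing $\delta$ only enlarges the set of filters considered, so assume $\delta<1/4$. Put $w=\lceil4/\delta\rceil$ and $c=\beta^6/8$, with $\beta$ as in (\ref{eq:par}). Take the design with $1+\tau=\alpha$ and $\sigma=1/\gamma$. Let $p_0$ be the largest power of two for which $16qDp^\sigma\le N$, and pad the graph to exactly $N$ nodes. By item 1) of Proposition~\ref{prop:net}, Assumption~\ref{ass} holds. Also $l\le\alpha(D-15)\le(1+\tau)T$, so items 3) and 4) apply.

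In what follows, implied constants depend only on $\delta$ and $D$. The maximality of $p_0$ gives $N=O(p^{\sigma+1/w})$, and hence $N^{\gamma-\delta}=O(p^{1-\delta+1/w})$. As $N\to\infty$,
\begin{equation}\label{eq:lim}
\eta\to0,\qquad q^2N^{\gamma-\delta}/p=O(p^{3/w-\delta})\to0 .
\end{equation}
By (\ref{eq:Wgap}), it suffices to show that $\Vert1-W\Vert\ge\beta^3/2$ for all large $N$, uniformly in the filter and in $k$.

Theorem~\ref{thm:all}: Let $Z_e$ be the sum of $W_\Lambda$ over the lanes with the $e$-th test $(u_i,v_j)$. For each such lane, $S(u_i,v_j)W_\Lambda=\pm W_\Lambda$, because $S$ is constant on its rectangle. Lemma~\ref{lem:elim} therefore applies with $\rho=8qlm$ and $f=g=1$. Since $d\le3$,
\[
\Vert1-W\Vert\ge\beta^3-3\eta-3\sqrt{8qlm/p}.
\]
The last two terms tend to zero by (\ref{eq:lim}) and $l\le2D$.

Theorem~\ref{thm:robust}: If $\kappa m\le N^{\gamma-\delta}$, then Lemma~\ref{lem:shared} and item 4) of Proposition~\ref{prop:net} give
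\[
\Vert1-W\Vert\ge\beta^3-3\eta-8q\,3^l\sqrt{2\kappa lm/p}.
\]
If the filter is nonnegative, then either $\Vert1-W\Vert\ge1$, or $\Vert W\Vert\le2$ and
\[
\Vert1-W\Vert\ge\beta^3-3\eta-16q\sqrt{lm/p}.
\]
In both displays, the last two terms tend to zero by (\ref{eq:lim}) and $l\le2D$.

Corollary~\ref{cor}: Theorem~\ref{thm:upper} gives the upper bounds on $\gamma^*$ in all the classes considered, since $r=N$ for scalar systems. If $\theta<\alpha$, then $\lceil\theta D\rceil\le\alpha(D-15)$ for all large $D$. Taking $\epsilon<c$ in the definition of achievability, and then letting $\delta\to0$, shows that $\gamma^*\ge\gamma$ for each pair $(\alpha,\gamma)$ of Theorem~\ref{thm:all} with $\alpha>\theta$. The pairs of Theorem~\ref{thm:robust} apply in the same way to nonnegative filters. They also apply when $\kappa\le N^{o(1)}$, because $m\le N^{\gamma-2\delta}$ then implies $\kappa m\le N^{\gamma-\delta}$ for large $N$.

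\end{document}
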